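\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hy}{\mathcal{H}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}
\title{Harris and Janson inequalities of every order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be an infinitely divisible vector with all moments, whose Gaussian
covariances and jumps are nonnegative. Let $f$ be a function whose partial
derivatives of orders $1,\dots,k$ are nonnegative and of polynomial growth. We
prove that the cumulant series of $\log\E e^{-\theta f(X)}$, stopped at order
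$k$, is an upper bound for even $k$ and a lower bound for odd $k$. This holds
for every $\theta\ge0$, even when the series diverges. With one more such
derivative, Cram\'er's expansion of the lower tail holds with a dimension-free
error controlled by a single cumulant. We also prove that the Poisson forms of
the Harris and Janson inequalities are the first two of an infinite sequence of
alternating bounds, which apply to binomial subsets of any finite hypergraph.
This yields a complete asymptotic expansion for the probability that $G(n,p)$ is
$H$-free at the critical density $p=cn^{-1/m_2(H)}$, for every strictly
$2$-balanced graph $H$ and every $c$ below an explicit constant.
\end{abstract}

\section{Introduction}

We begin with some known one-sided deviation inequalities. Let $X$ be a standard
Gaussian vector in $\R^n$ and $F=f(X)$. Classical concentration measures the
deviations of $F$ by the Lipschitz constant of $f$, which may be far larger than
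the standard deviation. Paouris and Valettas \cite{PV} showed that, for convex
$f$, the lower tail is sub-Gaussian at the scale of the standard deviation. In
the sharp form due to Chen \cite{Chen}, and together with Jensen's inequality,
this reads
\begin{equation}\label{eq.two}
-\theta\,\E F\ \le\ \log\E e^{-\theta F}\ \le\
-\theta\,\E F+\frac{\theta^2}{2}{\rm Var}(F),\qquad\theta\ge0 .
\end{equation}

Tanguy \cite{Tan} replaced convexity by the assumption that $f$ is monotone and
$\partial^2_{ij}f\ge0$ for all $i,j$. Using Harris's inequality \cite{Har} along
a semigroup, he obtained lower deviation bounds for a class of hypercontractive
product measures. In the Gaussian case, \eqref{eq.two} holds for these functions
too, by a result of Nguyen Tien Dung which is reproved in \cite[Section 5]{Tan}.
That section ends by asking for an extension to infinitely divisible vectors.

A pair of the same shape is basic in probabilistic combinatorics. Harris's
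inequality bounds from below the probability that a random set contains no edge
of a hypergraph. Janson's inequality \cite{Jan} bounds it from above, at the
price of a second order term.

In both cases the two bounds are the first two partial sums of a series, which
in general diverges. The purpose of this article is to prove that the subsequent
partial sums are bounds as well, on alternate sides. The error made by stopping
the series is then at most the first omitted term, and deviation inequalities
become exact asymptotics.

\medskip
Let us describe the setting. A random vector $X$ in $\R^n$ is \emph{admissible}
if $\E e^{i\langle\xi,X\rangle}=e^{\Psi(\xi)}$ with
\[
\Psi(\xi)=i\langle b,\xi\rangle-\tfrac12\langle\Sigma\xi,\xi\rangle
+\int\big(e^{i\langle\xi,u\rangle}-1-i\langle\xi,u\rangle\big)\,\nu(du),
\]
where the covariance matrix $\Sigma$ has nonnegative entries, the L\'evy measure
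$\nu$ is carried by $[0,\infty)^n$, and $\int|u|^m\nu(du)<\infty$ for all
$m\ge2$. Products of Gaussian, Poisson, exponential and gamma laws are examples.
We fix a domain $\Omega$, equal to $\R^n$ or to $[0,\infty)^n$, such that
$X\in\Omega$ almost surely, and set
\[
\F_k=\Big\{f\in C^k(\R^n)\ ;\
\begin{array}{l}
\partial^\alpha f\text{ has polynomial growth and is}\\
\text{nonnegative on }\Omega,\text{ for all }1\le|\alpha|\le k
\end{array}\Big\}.
\]
Up to the growth condition, $\F_2$ is the nondecreasing half of Tanguy's class.
Sums and products of functions $(\langle a,x\rangle-t)_+^{k+1}$ with
$a\in[0,\infty)^n$ belong to $\F_k$. On the orthant, so does every polynomial
with nonnegative coefficients.

Write $\kappa_j=\kappa_j(F)$ for the cumulants of $F$, and $\kappa_{1,j}(G,F)$
for the joint cumulant of $G$ and $j$ copies of $F$. Put
\[
K_k(\theta)=\sum_{j=1}^k\kappa_j\frac{(-\theta)^j}{j!}.
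\]
Our first main result is a Harris inequality of order $k$.

\begin{thm}\label{thm.harris}
Let $X$ be admissible, $k\ge1$, $f,g\in\F_k$, $F=f(X)$ and $G=g(X)$. If
$\varphi\in C^k(\R)$ and $\varphi^{(k)}$ is nonnegative and of polynomial
growth, then
\begin{equation}\label{eq.harris}
\E[G\varphi(F)]\ \ge\ \sum_{j=0}^{k-1}\frac{\kappa_{1,j}(G,F)}{j!}\,
\E\varphi^{(j)}(F).
\end{equation}
Moreover $\kappa_{k+1}\ge0$ and, for every $\theta\ge0$,
\begin{equation}\label{eq.envelope}
(-1)^k\big(K_k(\theta)-\log\E e^{-\theta F}\big)\ \ge\ 0 .
\end{equation}
If $f\in\F_{k+1}$, the left side of \eqref{eq.envelope} is at most
$\kappa_{k+1}\theta^{k+1}/(k+1)!$.
\end{thm}

\begin{rem}
\begin{enumerate}
\item For $k=1$, \eqref{eq.harris} follows from the known association of
admissible vectors \cite{Pitt,Res}. For $k=2$, \eqref{eq.envelope} is the upper
bound in \eqref{eq.two}, which answers the question of \cite{Tan} for admissible
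vectors. Our main concern is $k\ge3$.
\item Some assumption on the law is needed. For $f(x)=x$, order $2$ fails for
the opposite of a Poisson variable ($\kappa_3<0$), and order $3$ fails for a
uniform variable ($\kappa_4<0$).
\item For $k\ge2$, $\F_k$ cannot be replaced by $\F_{k-1}$. Let $X$ be standard
normal. Let $h$ vanish near $-\infty$, with $h^{(k-1)}$ a smooth nonnegative
bump supported in $(-2,-1)$. Then $f(x)=x+\varepsilon h(x)$ is in $\F_{k-1}$,
and $\kappa_{k+1}=(k+1)\varepsilon\,\E[Xh^{(k-1)}(X)]+O(\varepsilon^2)$ is
negative for small $\varepsilon>0$. So \eqref{eq.envelope} fails for small
$\theta$.
\end{enumerate}
\end{rem}

Inequality \eqref{eq.harris} also controls the Laplace transform at complex
points, and this determines the lower tail itself. Let $\Phi$ be the standard
normal distribution function.

\begin{thm}\label{thm.cramer}
For each $k\ge2$ there are $c_k,C_k>0$, depending only on $k$, with the
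following property. Let $X$ be admissible and $f\in\F_{k+1}$, with $\E F=0$ and
${\rm Var}(F)=1$. If $t\ge1$ and $\kappa_{k+1}t^{k+1}\le c_k$, then
$K_k'(\theta)=t$ has a unique solution $\theta\in[t/2,2t]$, and
\[
\p(F\le-t)=\Phi(-t)\exp\Big(\frac{t^2}2+K_k(\theta)-\theta t\Big)(1+R),
\]
where $|R|\le C_k\big(\kappa_{k+1}t^{k+1}+\kappa_{k+1}^{1/k}\,t\big)$.
\end{thm}

\begin{rem}
The error tends to $0$ whenever $\kappa_{k+1}t^{k+1}\to0$. For instance, in
$\F_3$ one has $\p(F\le-t)\sim\Phi(-t)$ as soon as $t^3\,\E F^3\to0$. For a
normalized sum of $n$ independent copies of a fixed $f(X)$, one gets the
classical zone $t=o(n^{(k-1)/(2k+2)})$. In the usual method of cumulants
\cite{SS,DJS,ST}, the number of cumulants to be estimated grows with $t$, and a
heavy upper tail shortens the range. Here a bound on one cumulant suffices.
\end{rem}

We turn to Janson's inequality. Let $\eta$ be a Poisson process with finite
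diffuse intensity on a standard Borel space, seen as a random finite set. Let
$\mathcal E$ be a measurable family of nonempty sets of bounded size, called
edges, and let $U$ be the number of edges contained in $\eta$. A \emph{cluster}
is a nonempty set of edges whose intersection graph is connected. Define
\[
\Delta_j=\E\,\#\{\text{clusters of $j$ edges, all contained in }\eta\}.
\]
Our second main result needs no further assumption.

\begin{thm}\label{thm.janson}
In this framework, for every $k\ge0$ and $z\in[0,1]$,
\[
0\ \le\ (-1)^k\Big(\sum_{j=1}^k(-z)^j\Delta_j-\log\E(1-z)^U\Big)\ \le\
z^{k+1}\Delta_{k+1}.
\]
In particular, the partial sums of $-\Delta_1+\Delta_2-\Delta_3+\cdots$ are
alternately lower and upper bounds for $\log\p(U=0)$.
\end{thm}

The theorem covers binomial subsets. Let $\Hy$ be a finite hypergraph with
nonempty edges on a set $V$. Let $V_p$ contain each $v\in V$ independently with
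probability $p_v<1$. Take $\eta$ on $V\times[0,1]$, with constant intensity
$\lambda_v=-\log(1-p_v)$ on $\{v\}\times[0,1]$, and call $v$ the \emph{label} of
the point $(v,t)$. The set of labels of $\eta$ has the law of $V_p$. Let
$\mathcal E$ consist of the \emph{lifts}, that is, the sets of points whose
labels are distinct and form an edge of $\Hy$. Then
\[
\p(V_p\text{ contains no edge of }\Hy)=\p(U=0),
\]
and each $\Delta_j$ is a polynomial in the $\lambda_v$ with nonnegative
coefficients.

\begin{rem}
The first two bounds, $e^{-\Delta_1}\le\p(U=0)\le e^{-\Delta_1+\Delta_2}$, are
the Poisson forms of the Harris and Janson inequalities. The closest result at
higher orders is due to Mousset, Noever, Panagiotou and Samotij \cite{MNPS}.
They approximate the logarithm of the same probability by $k$ sums of joint
cumulants. They need a sparsity assumption, and their error involves a constant
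depending on $k$. It also contains the sum of the squared edge probabilities,
which does not decrease with $k$. Our terms differ from theirs, since clusters
are counted in $\eta$ rather than in $V_p$. This is what makes exact
inequalities possible.
\end{rem}

Since Theorem \ref{thm.janson} contains no constant, $k$ may grow with the size
of the problem. Let $\Hy$ be $r$-uniform. Let $D_j$ be the largest number of
edges containing a given $j$-set. Let $\Gamma$ be the maximum, over $u\ne v$, of
the number of $(r-1)$-sets that form an edge both with $u$ and with $v$. These
are the parameters used in \cite{BB}.

\begin{thm}\label{thm.critical}
Fix $r\ge3$, $0<\varrho<1$ and $\gamma,A>0$, and let $N$ be large enough in
terms of these. Let $\Hy$ be a nonempty $r$-uniform hypergraph on $N$ vertices,
$p_v\equiv p$ and $\lambda=-\log(1-p)$. Assume that
\begin{equation}\label{eq.codegree}
e(r-1)D_1\lambda^{r-1}\le\varrho,\qquad
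\max\Big\{\Gamma\lambda^{r-1},\max_{2\le j<r}D_j\lambda^{r-j}\Big\}\le N^{-\gamma}.
\end{equation}
Then for $1\le k\le A\log N$ we have $\Delta_k\le5\Delta_1\varrho^{k-1}$, and
\[
\Big|\log\p(V_p\text{ contains no edge of }\Hy)-\sum_{j=1}^{k-1}(-1)^j\Delta_j\Big|
\le5N\varrho^{k-1}.
\]
\end{thm}

Thus $O(\log N)$ terms give the probability up to a factor $1+O(N^{-B})$, for
any fixed $B$. For $r$-term progressions in $\{1,\dots,N\}$ we have $D_1=O(N)$,
while $\Gamma$ and the other $D_j$ are bounded. So the theorem applies at
$p=cN^{-1/(r-1)}$ for small constant $c$. The condition $\varrho<1$ is optimal
for this series, up to the boundary case (see Section \ref{sec.critical}).

For graphs the series can be regrouped. A graph $H$ with $v$ vertices and
$r\ge3$ edges is \emph{strictly $2$-balanced} if $m_2=(r-1)/(v-2)$ exceeds the
corresponding ratio for every proper subgraph with at least two edges.

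\begin{cor}\label{cor.graphs}
Let $H$ be strictly $2$-balanced and
$c_*=\big(|{\rm Aut}\,H|/(2er(r-1))\big)^{1/(r-1)}$. There are functions
$\phi_0,\phi_1,\dots$, analytic on $\{|c|<c_*\}$, such that for every $I\ge1$
and $p=cn^{-1/m_2}$,
\[
\log\p\big(G(n,p)\text{ is $H$-free}\big)
=n^{2-1/m_2}\Big(\sum_{i=0}^{I-1}\phi_i(c)\,n^{-i/(r-1)}+O\big(n^{-I/(r-1)}\big)\Big),
\]
uniformly for $c$ in compact subsets of $[0,c_*)$.
\end{cor}

Finitely many terms therefore give the probability up to a factor $1+o(1)$. Such
formulas were obtained in \cite{SW,MNPS} for $p\le n^{-1/m_2-\varepsilon}$. At
the critical density, Jenssen, Perkins, Potukuchi and Simkin
\cite{JPPS1,JPPS2,JPPS3} and Kwan and Pham \cite{KP} determined the first order
of the logarithm, and hence $\phi_0$. That first order is now known for all $c$,
whereas our expansion is limited to $c<c_*$.

\medskip
Several ideas in the proofs have predecessors. Alternating bounds obtained by
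iterating an equation with a positive kernel go back to Lieb \cite{Lieb} and
Penrose \cite{Pen}, for gases with a repulsive pair potential. They also appear
in the skeleton inequalities of Bovier and Felder \cite{BF} for $\phi^4$ fields.
The expansion of $\E[F\varphi(F)]$ in cumulants is used by Barbour \cite{Bar}.
Nourdin and Peccati \cite{NP} express the cumulants of Gaussian functionals by
iterated covariance kernels, and the argument in \cite[Section 5]{Tan} uses the
sign of the second iterate.

The article is organized as follows. Section \ref{sec.tools} collects the tools.
Theorems \ref{thm.harris} and \ref{thm.cramer} are proved in Section
\ref{sec.lower}, and Theorem \ref{thm.janson} in Section \ref{sec.janson}.
Section \ref{sec.critical} treats the critical density, and Section
\ref{sec.upper} the upper tail. The letter $C$ denotes a constant whose value
may vary from line to line.

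\section{Tools}\label{sec.tools}

\subsection{Representation of the covariance}

Let $X$ be admissible. Let $L,L'$ be independent L\'evy processes with exponent
$\Psi$, and realize $X$ as $L_1$. For $s\in[0,1]$ put
\[
X^s=L_s+L'_{1-s},\qquad Z_s=(X,X^s).
\]
Then $X^s$ has the law of $X$. The vector $Z_s$ is infinitely divisible, with
Gaussian covariance
$\left(\begin{smallmatrix}\Sigma&s\Sigma\\ s\Sigma&\Sigma\end{smallmatrix}\right)$
and jumps of the forms $(u,u)$, $(u,0)$ and $(0,u)$. Hence \emph{$Z_s$ is
admissible}, with domain $\Omega\times\Omega$. Write $\nabla_uh(x)=h(x+u)-h(x)$.

\begin{prop}[Houdr\'e, P\'erez-Abreu, Surgailis \cite{HPS}]\label{prop.cov}
If $h,g\in C^1(\R^n)$ have gradients of polynomial growth, then
${\rm Cov}(h(X),g(X))$ equals
\[
\int_0^1\E\Big[\langle\Sigma\nabla h(X),\nabla g(X^s)\rangle
+\int\nabla_uh(X)\,\nabla_ug(X^s)\,\nu(du)\Big]ds .
\]
\end{prop}

We recall the reason. For $h=e^{i\langle\xi,\cdot\rangle}$ and
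$g=e^{i\langle\xi',\cdot\rangle}$, differentiate in $s$ the identity
$\E h(X)g(X^s)=e^{s\Psi(\xi+\xi')+(1-s)(\Psi(\xi)+\Psi(\xi'))}$. Fourier
inversion gives the formula on $C_c^\infty$. Truncation and mollification give
the general case, with domination provided by a bound of the form
\begin{equation}\label{eq.dom}
|\nabla_uh(x)|\le C|u|(1+|x|+|u|)^C .
\end{equation}

\subsection{Cumulants}

If $F$ and $G$ have all moments, the numbers $a_j=\kappa_{1,j}(G,F)/j!$ are the
coefficients of the formal power series $\E[Ge^{tF}]/\E e^{tF}$. Equivalently,
\begin{equation}\label{eq.poly}
\E[G\,P(F)]=\sum_{j\ge0}a_j\,\E P^{(j)}(F)\qquad\text{for every polynomial }P .
\end{equation}
This system is triangular, so polynomials of degree less than $k$ determine
$a_0,\dots,a_{k-1}$. Note also that $\kappa_{1,j}(F,F)=\kappa_{j+1}(F)$.

\subsection{Mecke's formula and Bonferroni's inequalities}

Let $\eta$ have finite diffuse intensity $\mu$. Denote by $dT$ the measure
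$\sum_{l\ge0}\mu^{\otimes l}/l!$ on finite sets. The multivariate Mecke formula
\cite[Chapter 4]{LP} states that, for measurable $J\ge0$,
\begin{equation}\label{eq.mecke}
\E\sum_{T\subset\eta}J(T,\eta)=\int\E\,J(T,\eta\cup T)\,dT .
\end{equation}
Finally, for integers $Y,l\ge0$ and $z\in[0,1]$, Taylor's formula gives
\begin{equation}\label{eq.bonf}
(-1)^l\Big((1-z)^Y-\sum_{0\le i<l}(-z)^i\binom Yi\Big)\ge0 .
\end{equation}

\section{The lower tail -- Proofs of Theorems \ref{thm.harris} and
\ref{thm.cramer}}\label{sec.lower}

\begin{proof}[Proof of Theorem \ref{thm.harris}]
We prove \eqref{eq.harris} by induction on $k$, for all dimensions and all
admissible vectors at once. Apply Proposition \ref{prop.cov} to
$h=\varphi\circ f$ and $g$. If $k=1$, every term in the representation is
nonnegative, which is the claim.

Let $k\ge2$. On $\Omega$ we have $\nabla_uf\ge0$ and $\nabla_ug\ge0$ for
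$u\in[0,\infty)^n$. Since $\varphi^{(k)}\ge0$, Taylor's formula gives
\[
\nabla_uh\ \ge\ \sum_{m=1}^{k-1}\varphi^{(m)}(f)\,\frac{(\nabla_uf)^m}{m!}.
\]
Therefore
\begin{equation}\label{eq.step}
\E[G\varphi(F)]\ \ge\ \E G\;\E\varphi(F)
+\sum_{m=1}^{k-1}\int_0^1\E\big[B_m(Z_s)\,\varphi^{(m)}(F)\big]\,ds,
\end{equation}
where
\[
B_m(x,x')=1_{\{m=1\}}\langle\Sigma\nabla f(x),\nabla g(x')\rangle
+\frac1{m!}\int(\nabla_uf(x))^m\,\nabla_ug(x')\,\nu(du).
\]

The functions $\partial_if$, $\partial_ig$, $\nabla_uf$ and $\nabla_ug$ are
nonnegative on $\Omega$, and so are their derivatives up to order $k-1$. The
derivatives of the last two obey \eqref{eq.dom}. The integrand defining $B_m$
has at least two such factors, so we may differentiate under the integral. By
Leibniz's rule, $B_m\in\F_{k-1}$ on $\Omega\times\Omega$.

The function $(x,x')\mapsto f(x)$ is also in $\F_{k-1}$, and the derivative of
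order $k-m$ of $\varphi^{(m)}$ is nonnegative. The induction hypothesis at order
$k-m$, applied to the admissible vector $Z_s$, gives
\[
\E\big[B_m(Z_s)\varphi^{(m)}(F)\big]\ \ge\
\sum_{j=0}^{k-m-1}\frac{\kappa_{1,j}(B_m(Z_s),F)}{j!}\,\E\varphi^{(m+j)}(F).
\]
These cumulants are polynomials in mixed moments, so they are bounded and
measurable in $s$. Substituting in \eqref{eq.step}, we obtain
\[
\E[G\varphi(F)]\ge\sum_{j=0}^{k-1}a_j\,\E\varphi^{(j)}(F)
\]
with numbers $a_j$ that do not depend on $\varphi$. If $P$ is a polynomial of
degree less than $k$, this applies to both $P$ and $-P$, so it is an equality.
By \eqref{eq.poly}, $a_j=\kappa_{1,j}(G,F)/j!$. This proves \eqref{eq.harris}.
Taking $G=F$ and $\varphi(y)=y^k$, and comparing with \eqref{eq.poly}, gives
$\kappa_{k+1}\ge0$.

For $k=1$, \eqref{eq.envelope} is Jensen's inequality. Let $k\ge2$. We first
check that $\E e^{-\theta F}<\infty$ for all $\theta\ge0$. Since $f$ and the
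$\partial_if$ are nondecreasing on $\Omega$,
\[
f(x)\ge f(x\wedge0)\ge f(0)-\sum_i\partial_if(0)\,(x_i)_-,\qquad x\in\Omega .
\]
Each $(X_i)_-$ has all exponential moments, because $X_i$ has no negative jumps.
The assertion follows by H\"older's inequality.

Next, \eqref{eq.harris} extends to all $\varphi\in C^k(\R)$ with
$\varphi^{(k)}\ge0$ such that, for some $a\ge1$,
\begin{equation}\label{eq.growth}
|\varphi^{(j)}(y)|\le C(1+e^{-ay}),\qquad 0\le j\le k .
\end{equation}
Indeed, replace $\varphi$ on $(-\infty,-\ell)$ by its Taylor polynomial of
degree $k$ at $-\ell$. The new function has a bounded nonnegative $k$-th
derivative and satisfies \eqref{eq.growth} uniformly in $\ell\ge0$. Let
$\ell\to\infty$ by dominated convergence.

Now take $G=F$ and $\varphi(y)=(-1)^ke^{-\theta y}$. With
$\Lambda(\theta)=\log\E e^{-\theta F}$, we get
$(-1)^k(K_k'-\Lambda')(\theta)\ge0$. If $f\in\F_{k+1}$, the same inequality at
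order $k+1$ yields
\begin{equation}\label{eq.derivative}
0\le(-1)^k\big(K_k'(\theta)-\Lambda'(\theta)\big)\le\kappa_{k+1}\frac{\theta^k}{k!}.
\end{equation}
Integration in $\theta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.cramer}]
All constants depend only on $k$. Write $K=K_k$, $\kappa=\kappa_{k+1}$ and
$M(\zeta)=\E e^{-\zeta F}$. The number $\kappa$ is used only as an upper bound.
So we may assume $\kappa>0$, the case $\kappa=0$ following by a limit.

\emph{Step 1: complex arguments.} The linear functional
\[
\mathcal R(\varphi)=\E[F\varphi(F)]-\sum_{j<k}\frac{\kappa_{j+1}}{j!}\E\varphi^{(j)}(F)
\]
is nonnegative when $\varphi^{(k)}\ge0$ and \eqref{eq.growth} holds. Its value
at $y\mapsto e^{-\zeta y}$ is $K'(\zeta)M(\zeta)-M'(\zeta)$. Let
${\rm Re}\,\zeta=\theta>0$. For every complex $\omega$ of modulus one,
\[
y\mapsto(-|\zeta|/\theta)^ke^{-\theta y}-{\rm Re}(\omega e^{-\zeta y})
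\]
has a nonnegative $k$-th derivative. Optimizing over $\omega$ and using
\eqref{eq.derivative}, we find
\begin{equation}\label{eq.complex}
|M'(\zeta)-K'(\zeta)M(\zeta)|\le\kappa\,|\zeta|^k\,M({\rm Re}\,\zeta).
\end{equation}

\emph{Step 2: the intermediate cumulants.} By convexity of $\Lambda$ and the
inequality of order $2$, we have $0\le\Lambda'(\theta)\le\theta$. So
\eqref{eq.derivative} gives $|K'(\theta)|\le\theta+\kappa\theta^k$ for all
$\theta\ge0$. Put $\varepsilon=\kappa^{1/(k-1)}$. The polynomial
$x\mapsto\varepsilon K'(x/\varepsilon)$ has degree less than $k$ and is bounded
by $2$ on $[0,1]$. Its coefficients are therefore bounded, which means that
$|\kappa_j|\le C\varepsilon^{j-2}$ for $3\le j\le k$. Hence
\[
|K'''(\zeta)|\le C\varepsilon,\qquad|K''(\zeta)-1|\le C\varepsilon|\zeta|
\qquad(|\zeta|\le1/\varepsilon).
\]
Let $T=\kappa^{-1/k}$. Then $t/T\le c_k^{1/k}$ and
$\varepsilon T\le c_k^{1/(k(k-1))}$. For small $c_k$ we thus have $2t\le T$,
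$\varepsilon\le1/T$, and $|K''-1|\le1/2$ on the disc of radius $2T$. It follows
that $K'(\theta)=t$ has a unique solution in $[t/2,2t]$, which we now fix. With
$\sigma^2=K''(\theta)$, we have $\theta\sigma=t(1+O(\varepsilon t))$.

\emph{Step 3: normal approximation after tilting.} We use a differential
equation for the characteristic function, as in \cite{Tik}. Let
$d\mathbb Q=e^{-\theta F}d\p/M(\theta)$ and $Y=-F-t$. Put
\[
\chi(s)=\E_{\mathbb Q}e^{isY}=e^{-ist}\frac{M(\theta+is)}{M(\theta)},\qquad
\beta(s)=K(\theta+is)-K(\theta)-ist .
\]
Let $0<s\le T$. By \eqref{eq.complex},
$|\chi'(s)-\beta'(s)\chi(s)|\le\kappa(\theta+s)^k$. Also $\beta(0)=\beta'(0)=0$
and ${\rm Re}\,\beta''\le-1/2$, so
${\rm Re}(\beta(s)-\beta(u))\le-s(s-u)/4$ for $0\le u\le s$. Variation of
constants gives
\[
|\chi(s)-e^{\beta(s)}|\le\kappa(\theta+s)^k\min(s,4/s).
\]
The bound on $K'''$ gives
$|e^{\beta(s)}-e^{-\sigma^2s^2/2}|\le C\varepsilon s^3e^{-s^2/4}$. By Esseen's
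smoothing inequality \cite[XVI.3]{Fel},
\begin{align*}
\sup_y|\mathbb Q(Y\le y)-\Phi(y/\sigma)|
&\le C\int_0^T\frac{|\chi(s)-e^{-\sigma^2s^2/2}|}{s}\,ds+\frac CT\\
&\le C\big(\kappa\theta^k+\kappa T^{k-1}+\varepsilon+T^{-1}\big)
\le C\big(\kappa t^k+\kappa^{1/k}\big).
\end{align*}

\emph{Step 4: conclusion.} We have
\[
\p(F\le-t)=M(\theta)e^{-\theta t}\,\E_{\mathbb Q}\big[e^{-\theta Y}1_{\{Y\ge0\}}\big].
\]
The function of $Y$ in the brackets has total variation $2$. So its expectation
is $m(\theta\sigma)+O(\kappa t^k+\kappa^{1/k})$, where
\[
m(x)=e^{x^2/2}\Phi(-x)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-xy-y^2/2}dy .
\]
On $(0,\infty)$, $m(x)$ decreases and $x\,m(x)$ increases. Hence
$m(\theta\sigma)=m(t)(1+O(\varepsilon t))$ and $m(t)\ge m(1)/t$. Finally,
$M(\theta)=e^{K(\theta)}(1+O(\kappa t^{k+1}))$ by Theorem \ref{thm.harris}.
Since $\varepsilon\le\kappa^{1/k}$, the result follows.
\end{proof}

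\section{Non-existence probabilities -- Proof of Theorem
\ref{thm.janson}}\label{sec.janson}

The induction is the same as above, with Mecke's formula in place of the
covariance representation. Fix $z\in[0,1)$. Let $Z(z)=\E(1-z)^U$, and let $\E_z$
be the expectation with weight $(1-z)^U/Z(z)$. All the counts below are bounded
by polynomials in $|\eta|$, so their expectations are finite.

A \emph{source} is a pair $\sigma=(S,\mathcal B)$, where $S$ is a finite set and
$\mathcal B$ is a set of edges contained in $S$. Almost surely
$S\cap\eta=\emptyset$. Call an edge \emph{available} if it is contained in
$\eta\cup S$ and is not in $\mathcal B$. Let $Y_\sigma$ be the number of
available edges that meet $S$, and put
\[
\rho(\sigma)=\E_z(1-z)^{Y_\sigma}.
\]
Let $c_j(\sigma)$ be the expected number of sets of $j$ available edges all of
whose connected components meet $S$. In particular $c_0(\sigma)=1$. We write $T$
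for the source $(T,\emptyset)$.

\begin{lem}\label{lem.source}
For every source $\sigma$ and every $l\ge0$,
\[
(-1)^l\Big(\rho(\sigma)-\sum_{0\le j<l}(-z)^jc_j(\sigma)\Big)\ge0 .
\]
\end{lem}

\begin{proof}
For a finite set $T$, let $h_i(T)$ be the number of sets of $i$ edges outside
$\mathcal B$, each meeting $S$, whose union minus $S$ equals $T$. Then
$\binom{Y_\sigma}i=\sum_{T\subset\eta}h_i(T)$. The number of edges contained in
$\eta\cup T$ is $U+Y_T$. Hence \eqref{eq.mecke} gives
\begin{equation}\label{eq.rec1}
\E_z\binom{Y_\sigma}i=\int h_i(T)\,\rho(T)\,dT .
\end{equation}

Consider now a set of edges counted by $c_j(\sigma)$, with $j\ge1$. Some
$i\ge1$ of its members meet $S$. Let $T\subset\eta$ be their union minus $S$.
The other $j-i$ members are contained in $\eta$, and each of their components
meets $T$. Conversely, any two families with these properties combine into a set
counted by $c_j(\sigma)$. By \eqref{eq.mecke} again,
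\begin{equation}\label{eq.rec2}
c_j(\sigma)=\sum_{i=1}^j\int h_i(T)\,c_{j-i}(T)\,dT .
\end{equation}

We argue by induction on $l$, for all sources at once. The case $l=0$ is clear.
For $l\ge1$, use \eqref{eq.bonf} and \eqref{eq.rec1}, and then the induction
hypothesis at the orders $l-i$:
\begin{align*}
(-1)^l\rho(\sigma)
&\ge(-1)^l+\sum_{i=1}^{l-1}z^i\int h_i(T)\,(-1)^{l-i}\rho(T)\,dT\\
&\ge(-1)^l\Big(1+\sum_{i=1}^{l-1}\ \sum_{j=0}^{l-i-1}(-z)^{i+j}
\int h_i(T)\,c_j(T)\,dT\Big).
\end{align*}
By \eqref{eq.rec2}, the last bracket is $\sum_{j<l}(-z)^jc_j(\sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.janson}]
For an edge $S$, let $\sigma_S=(S,\{S\})$. By \eqref{eq.mecke},
\[
-\frac{Z'(z)}{Z(z)}=\frac{\E[U(1-z)^{U-1}]}{Z(z)}=\int_{\mathcal E}\rho(\sigma_S)\,dS .
\]
Counting clusters with a distinguished member gives, in the same way,
$\int_{\mathcal E}c_j(\sigma_S)\,dS=(j+1)\Delta_{j+1}$. Lemma \ref{lem.source}
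with $l=k$ therefore says that
\[
z\mapsto(-1)^k\Big(\sum_{j=1}^k(-z)^j\Delta_j-\log Z(z)\Big)
\]
has a nonnegative derivative on $[0,1)$. This function vanishes at $0$ and is
continuous at $1$, which proves the left inequality. The right inequality is the
left one at order $k+1$.
\end{proof}

\section{The critical density -- Proofs of Theorem \ref{thm.critical} and
Corollary \ref{cor.graphs}}\label{sec.critical}

We must show that tree-like clusters dominate up to size $A\log N$. The
difficulty is that a lift may be contained in the union of the others, and then
costs nothing.

\begin{proof}[Proof of Theorem \ref{thm.critical}]
Put $d=D_1\lambda^{r-1}$ and $\delta=N^{-\gamma}$. Since $D_{r-1}\ge1$, we have
$\lambda\le\delta\le1$, and so $\Delta_1=|\Hy|\lambda^r\le N$. By Theorem
\ref{thm.janson}, only the bound on $\Delta_k$ has to be proved.

\emph{Step 1: exploring a cluster.} Consider a cluster of $k$ lifts. Let $q$ be
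the largest number of its members that contain a common set of $r-1$ points. We
select members one at a time, and call a point \emph{old} once it lies in a
selected member. Start with $q$ members that share $r-1$ points; the first one
is the \emph{root}. Then, as long as possible, select a member that has both old
and new points. Give priority to those with at least two old points. By
connectedness, all points are old at the end.

A selected member other than the root is \emph{regular} if, at the time of its
selection,
\begin{enumerate}
\item[(a)] it has exactly one old point $x$;
\item[(b)] none of its new points has the label of an old point;
\item[(c)] the labels of its new points form no edge of $\Hy$ with the label of
an old point, except with the label of $x$.
\end{enumerate}
Otherwise it is \emph{special}. Let $s$ be the number of special members. Since
$r-1\ge2$, we have $q\le s+1$.

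Call a point \emph{marked} if another point of the cluster has the same label.
Only special members can repeat a label. Hence each label is carried by at most
$s+1$ points, and there are at most $2rs$ marked points.

\emph{Step 2: the unselected members.} Cut the exploration into phases. The
first phase starts at the root, and a new one starts at each selection with
exactly one old point. By the priority rule, at the start of a phase every
member that is not entirely old has at most one old point. So a member that
becomes entirely old during a phase contains $r-1$ points created in that phase.

A phase with $s_i\ge1$ special members has at most $s_i+1$ selections, and
creates at most $2rs_i$ points. It therefore completes at most $q(2rs_i)^{r-1}$
members. Altogether, these phases complete at most
\[
\ell=\min\{k,(2rs)^r\}\le2rs\,k^{1-1/r}
\]
members.

Any other phase consists of the root alone, which completes nothing else, or of
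one regular member $T\cup\{x\}$ with old point $x$. By (c), every other member
completed in such a phase is $T\cup\{x'\}$, where $x'$ has the label of $x$. We
call these the \emph{twins} of $T\cup\{x\}$. They can exist only when $x$ is
marked.

\emph{Step 3: blocks.} A \emph{tree at a point $x$} is defined recursively. It
consists of some lifts through $x$, possibly none, together with a tree at each
of their other points. All points introduced in this way are new and distinct.

Call \emph{seeds} the root, the special members and the marked points. Order
them by time, placing a marked point just after the member that creates it. Each
seed starts a block. A regular member with old point $x$ goes to the block of
$x$ if $x$ is marked. Otherwise it goes to the block of the member that created
$x$.

The seed of a block comes no later than any member of that block. So all points
created before a seed lie in earlier blocks. The cluster is therefore determined
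by the following data.
\begin{itemize}
\item A first block: a lift, with a tree at each of its points.
\item A sequence of $s$ special blocks and at most $2rs$ marked blocks. A
special block is a lift with a tree at each of its new points. This lift
contains between $2$ and $r-1$ earlier points, or it contains one earlier point
and violates (b) or (c) because of a second earlier point. A marked block is a
tree at an earlier point $x$.
\item For each lift through $x$ in a marked block at $x$, its set of twins,
chosen among at most $s$ candidates.
\item At most $\ell$ further $r$-subsets of the points, which number at most
$rk$.
\end{itemize}

\emph{Step 4: counting.} Let $W(k,s)$ be the expected number of such
descriptions in $\eta$ with $k$ lifts in total. Then $\Delta_k\le\sum_sW(k,s)$.
Give each lift a weight $y\in(0,1/\varrho]$. By \eqref{eq.mecke}, the expected
total weight is bounded by an iterated integral over the new points of the
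successive blocks. We integrate from the last block to the first, with bounds
that are uniform in the earlier blocks.

Let $\tau_h$ be the supremum over $x$ of the integrated weight of the trees of
depth at most $h$ at $x$. Then $\tau_0=1$ and
$\tau_{h+1}\le\exp(yd\,\tau_h^{r-1})$. Since $yd\le1/(e(r-1))$, induction gives
$\tau_h\le\tau:=e^{1/(r-1)}$. The contributions are now as follows.
\begin{itemize}
\item The first block contributes at most $y\Delta_1\tau^r\le e^{3/2}y\Delta_1$.
\item At each later position, the decision to stop, or else the kind of block
and the earlier points it refers to, can be chosen in at most
$5(rk)^{r-1}\le(2rk)^r$ ways.
\item Given this choice, the new points of a special lift have measure at most
$D_j\lambda^{r-j}$ (with $2\le j<r$), $D_2\lambda^{r-1}$ or
$\Gamma\lambda^{r-1}$, according to its kind. So a special block contributes at
most $\delta y\tau^{r-1}\le\delta e/\varrho$.
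\item A marked block with its twins contributes at most
$\exp\big((1+y)^syd\,\tau^{r-1}\big)\le\exp\big((1+y)^s\big)$.
\item The further subsets contribute at most $(1+y(rk)^r)^\ell$.
\end{itemize}
With $Q=(2rk)^re/\varrho$, we obtain
\[
y^kW(k,s)\le e^{3/2}y\Delta_1\,\delta^s\,Q^{(2r+1)s+\ell}\exp\big(2rs(1+y)^s\big).
\]
For $k\le A\log N$ and large $N$, we have $Q^{2r+1+2rk^{1-1/r}}\le N^{\gamma/2}$.
Hence
\[
W(k,s)\le e^{3/2}\Delta_1\,y^{1-k}N^{-\gamma s/2}\exp\big(2rs(1+y)^s\big).
\]

Fix $s_0\ge1$ such that $A\log(s/\varrho)\le\gamma s/8$ for all $s>s_0$. If
$s\le s_0$, take $y=1/\varrho$. If $s>s_0$, take $y=1/s$, so that
$y^{1-k}\le\varrho^{k-1}N^{\gamma s/8}$ and $(1+y)^s\le e$. In both cases, for
$N$ large independently of $s$ and $k$,
\[
W(k,s)\le e^{3/2}\Delta_1\varrho^{k-1}N^{-\gamma s/4}.
\]
Sum over $s\ge0$ and use $e^{3/2}<5$.
\end{proof}

\begin{rem}
If $\Hy$ is regular, the generating function of the trees at a point satisfies
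$\tau=\exp(yd\tau^{r-1})$ exactly. Counting only tree-like clusters, Lagrange
inversion gives
\[
\Delta_k\ge\Delta_1\,\frac{r\,(1+k(r-1))^{k-2}}{k!}\,d^{k-1}
\asymp\Delta_1\,k^{-5/2}\big(e(r-1)d\big)^{k-1}.
\]
So if $e(r-1)d$ is a constant larger than $1$, no term of the series is
$o(\Delta_1)$.
\end{rem}

\begin{proof}[Proof of Corollary \ref{cor.graphs}]
Let $\Hy$ be the hypergraph of copies of $H$ on the $N=\binom n2$ edges of
$K_n$. Put $h=n^{-1/(r-1)}$, so that $n^{-1/m_2}=h^{v-2}$, and write
$\lambda=xh^{v-2}$. Fix $0<x_0<c_*$ and let $\varrho=(x_0/c_*)^{r-1}$.

We first check \eqref{eq.codegree} for $x\le x_0$. The first condition follows
from $D_1\le2rn^{v-2}/|{\rm Aut}\,H|$. A subgraph of $H$ with $w$ vertices and
$2\le j<r$ edges contributes $O(n^{2-w+(j-1)/m_2})$ to $D_j\lambda^{r-j}$. This
exponent is negative by strict balance. Strict balance also implies that $H$ has
minimum degree at least $2$. So if $r-1$ edges form a copy of $H$ with each of
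two given edges, they cover the endpoints of both. Thus $\Gamma=O(n^{v-3})$ and
$\Gamma\lambda^{r-1}=O(1/n)$.

Sort the clusters by the number $a\le vk$ of vertices of $K_n$ that they span
and by their number $b$ of points. With $(n)_a=n(n-1)\cdots(n-a+1)$,
\[
\Delta_k=\sum_{a,b}w_{k,a,b}\,(n)_a\,\lambda^b,
\]
where the $w_{k,a,b}\ge0$ do not depend on $n$ or $\lambda$. Build a cluster one
lift at a time, keeping it connected. By balance, a lift after the first that
adds $a'$ vertices adds at least $m_2a'$ points. Hence
\[
i(a,b)=(v-2)(b-1)-(r-1)(a-2)
\]
is a nonnegative integer, and $n^a\lambda^b=n^{2-1/m_2}x^bh^{i(a,b)}$.

Let $Q_{k,i}$ be the sum of $w_{k,a,b}\,x_0^b$ over the pairs with $i(a,b)=i$.
Apply Theorem \ref{thm.critical} at $x=x_0$, and note that $(n)_a\ge n^a/2$ when
$a=O(\log n)$ and $n$ is large. For every $A$ we get
\begin{equation}\label{eq.Q}
\sum_{i\ge0}Q_{k,i}\,n^{-i/(r-1)}\le C\varrho^k\qquad
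\text{if }n\ge n_0(A)\text{ and }k\le A\log n .
\end{equation}
The $Q_{k,i}$ do not depend on $n$, and we use this twice. First, take
$n=\max(n_0(A),\lceil e^{k/A}\rceil)$ with $A$ large in terms of $i$. This gives
\begin{equation}\label{eq.Q1}
Q_{k,i}\le C_i\,\varrho^{k/2}\qquad\text{for all }k .
\end{equation}
Second, apply \eqref{eq.Q} with $\lfloor\sqrt n\rfloor$ and $3A$ in place of $n$
and $A$. Since $h^i\le h^Ih^{i/2}$ for $i\ge2I$, we get, for large $n$,
\begin{equation}\label{eq.Q2}
\sum_{i\ge2I}Q_{k,i}h^i\le Ch^I\varrho^k\qquad\text{for }k\le A\log n .
\end{equation}

Now choose $A$ large in terms of $I$ and $\varrho$. By Theorem
\ref{thm.critical}, the logarithm of the probability equals
$\sum_{k\le A\log n}(-1)^k\Delta_k+O(h^I)$. By \eqref{eq.Q2}, the terms with
$i(a,b)\ge2I$ contribute $O(n^{2-1/m_2}h^I)$. In the other terms, expand
\[
\frac{(n)_a}{n^a}=\sum_{j<I}(-1)^je_j(a)\,h^{(r-1)j}+O(a^{2I}n^{-I}),
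\]
where $e_j(a)\le a^{2j}$ is the $j$-th elementary symmetric function of
$1,\dots,a-1$. By \eqref{eq.Q1}, the resulting sums over $k$ converge
geometrically. They may thus be extended to all $k$ within the same error. This
gives the stated expansion, uniformly for $0\le x\le x_0$, with $\phi_i(c)$
replaced by
\[
\psi_i(x)=\sum_{k,a,b,j\,:\ i(a,b)+(r-1)j=i}(-1)^{k+j}e_j(a)\,w_{k,a,b}\,x^b .
\]
By \eqref{eq.Q1} this series converges absolutely for $|x|\le x_0$. As $x_0<c_*$
is arbitrary, $\psi_i$ is analytic for $|x|<c_*$. Finally,
\[
x=-h^{2-v}\log(1-ch^{v-2})=c+\tfrac12c^2h^{v-2}+\cdots
\]
is analytic in $(c,h)$ near $h=0$. Expanding each $\psi_i(x)$ in powers of $h$
yields the functions $\phi_i$.
\end{proof}

\section{The upper tail}\label{sec.upper}

For $f\in\F_k$ there is no analogous upper bound for the upper tail. If $X$ is
exponential and $f(x)=x^2$, then $\E e^{\theta F}=\infty$ for all $\theta>0$. In
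this example the cumulant series has radius of convergence zero, while
\eqref{eq.envelope} holds at every order.

The upper tail is governed instead by derivatives of alternating signs. Suppose
that $-X$ is admissible, as it is when $X$ is standard Gaussian. Let
$f\in C^k(\R^n)$ have derivatives of polynomial growth, with
\[
(-1)^{|\alpha|-1}\partial^\alpha f\ge0\quad\text{on }\R^n,\qquad1\le|\alpha|\le k .
\]
Then $x\mapsto-f(-x)$ belongs to $\F_k$, and Theorem \ref{thm.harris} applied to
$-X$ gives
\[
(-1)^k\Big(\sum_{j=1}^k\kappa_j(F)\frac{\theta^j}{j!}-\log\E e^{\theta F}\Big)\ge0,
\qquad\theta\ge0 .
\]
For $k=2$ and standard Gaussian $X$, this is the inequality of Nguyen Tien Dung.
If $k\ge2$ and the same conditions hold up to order $k+1$, then Theorem
\ref{thm.cramer} applies to $-F$ after normalization, and gives the
corresponding asymptotics for the upper tail.

\end{document}
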